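# Ergodic Landscapes Admit Self-Optimising Policies Exactly on Groups of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent walks on a known group, using finitely many moves that can all be undone, and pulls one of at least two levers at each step. Its observations and rewards take finitely many values and are read from a hidden random landscape which it cannot alter. The law of the landscape is unknown, but is stationary in space and time. We ask whether one policy can match, in expected reward per cycle as the horizon grows, the best policy for the true law and that horizon. We prove that this is possible for all ergodic landscapes if and only if the group has polynomial growth. No Markov or mixing condition is placed on the landscape, and in the positive case the agent may also control an unknown finite ergodic MDP.

## 1 Introduction

One would expect ergodicity to be enough for learning. In an ergodic world a single long life reveals the statistics, and an agent that knows the statistics ought to be able to act well. Legg and Hutter [11] confirmed this for finite Markov decision processes (MDPs) by exhibiting a single *self-optimising* policy. They note in passing that "ergodic" has several meanings. Theirs is that every state can be revisited. In ergodic theory the word means that the averages of a stationary process converge to their expectations, which requires no states at all.

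In this paper we ask when this second kind of ergodicity is enough. The agent moves on a group $G$, for example the grid $\mathbb{Z}^2$, and sees only what is happening at its own position. What happens in different places and at different times may be dependent in any stationary way. The answer is decided by the geometry of $G$.

- If $G$ has polynomial growth, then one policy, knowing $G$ but not the law, has sublinear expected regret against the best informed policy in every stationary landscape with given finite action and perception spaces (Theorem 7.1). This contains the theorem of [11]. It also covers all finite-valued environments whose actions are commuting invertible measure preserving maps.
- If $G$ does not have polynomial growth and there are at least two levers, then no such policy exists, even for ergodic landscapes and even if the horizon is announced. When the growth is exponential, the weaker goal of matching the best long run average is also out of reach (Theorem 8.1).

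Beyond finite MDPs, self-optimising policies are known for connected finite partially observable MDPs [4] and for countable classes of value-stable environments [16]. The latter paper asks for necessary and sufficient conditions that do not rely on countability, and we give one for landscapes. Algoet [1] treats arbitrary stationary ergodic processes, but there the decisions do not affect what is observed. In restless bandits, studied under Markov [14] and mixing [8] assumptions, the decisions do affect what is observed, but the agent does not travel. Limit values in random landscapes on $\mathbb{Z}^d$ are studied in [5, 6] for players who see the rewards in advance.

The difficulty here comes from combining travel with partial observation. An agent that follows what it sees is led to places where the statistics are not typical. It is then unclear that even the optimal value per cycle converges.

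We assume familiarity with the agent–environment model and with basic ergodic theory. We write $e$ for the identity of a group, $|g|$ for word length, $|g^{-1}h|$ for the distance from $g$ to $h$, and $B(r)$ for the ball of radius $r$ about $e$. A finitely generated group has *polynomial growth* if $|B(r)|$ is bounded by a polynomial in $r$. By Gromov's theorem [7] this is equivalent to having a nilpotent subgroup of finite index.

## 2 Landscape Environments

Fix a group $G$ and a finite set $\mathcal{M}\subseteq G$ of **moves** which generates $G$ as a semigroup. Thus every move can be undone by further moves. Fix also a finite set $\mathcal{A}$ of **levers**. The action space is $\mathcal{Y}:=\mathcal{M}\times\mathcal{A}$.

Let $\Gamma$ be the subgroup of $G\times\mathbb{Z}$ generated by $\mathcal{M}\times\{1\}$. Its elements, called **sites**, consist of a position and a time. The agent starts at $\gamma_0=(e,0)$, and the action $y_k=(z_k,a_k)$ takes it to $\gamma_k:=\gamma_{k-1}\cdot(z_k,1)$.

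**2.1 Definition.** Let $\mathcal{S}$ and $\mathcal{O}$ be finite sets and let $R:\mathcal{S}\times\mathcal{O}\to[0,1]$. A **landscape** is a function $\omega:\Gamma\times\mathcal{Y}\times\mathcal{S}\to\mathcal{O}$. Its **shift** by $\gamma\in\Gamma$ is $(\omega\gamma)(\gamma',y,s):=\omega(\gamma\gamma',y,s)$. A **landscape environment** $\mu$ consists of

- a law $P$ on landscapes that is invariant under all shifts, and
- an MDP $D(s'|s,a)$ with states $\mathcal{S}$ and actions $\mathcal{A}$, in which every state can be reached from every other, with an observed initial state $s_0$.

A hidden landscape $\omega$ is drawn once from $P$. In cycle $k$ the state $s_k$ is drawn from $D(\cdot|s_{k-1},a_k)$ using fresh randomness. The agent perceives
$$x_k:=\big(s_k,\ \omega(\gamma_k,y_k,s_k)\big)$$
and receives reward $R(x_k)$. We call $\mu$ **ergodic** if every shift invariant event has $P$-probability 0 or 1.

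The agent knows $G,\mathcal{M},\mathcal{A},\mathcal{S},\mathcal{O}$ and $R$, but neither $P$ nor $D$. When $G$ and $\mathcal{O}$ have one element we are left with a finite ergodic MDP. When $\mathcal{S}$ has one element we have a pure landscape.

We will often need the agent to be in a given place at a given time.

**2.2 Lemma.** *There are an integer $q\ge1$ and a homomorphism $\chi:G\to\mathbb{Z}/q\mathbb{Z}$, equal to 1 on every move, such that $\Gamma=\{(g,t):\chi(g)\equiv t\}$. For some constant $C_0\ge1$, every $(g,t)\in\Gamma$ with $t\ge C_0(|g|+1)$ can be reached from $(e,0)$ by $t$ moves.*

**Proof.** The lengths of the non-empty words in $\mathcal{M}$ with product $e$ form a non-empty set closed under addition. This set contains all large multiples of its greatest common divisor $q$, so $(e,q)\in\Gamma$. Two words with the same product have congruent lengths modulo $q$, as we see by appending a word for the inverse. Length modulo $q$ therefore defines $\chi$, and the description of $\Gamma$ follows. Finally, $g$ is a product of $O(|g|)$ moves, and we can pad this word with a loop of any large length divisible by $q$. □

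## 3 Expected Value

**3.1 Definition.** The **expected average value** of a possibly randomised policy $\pi$ over $m$ cycles, and the **optimal** such value, are
$$\bar V^{\pi\mu}_{1m}:=\frac1m\,\mathbf{E}\sum_{k=1}^mR(x_k),\qquad \bar V^{*\mu}_{1m}:=\max_\pi\bar V^{\pi\mu}_{1m}.$$

The maximising policy may depend on $\mu$ and $m$. Like any other policy, it learns about $\omega$ only through its perceptions.

**3.2 Definition.** A policy $\pi$ is **self-optimising** in $\mu$ if $\bar V^{*\mu}_{1m}-\bar V^{\pi\mu}_{1m}\to0$. It is **weakly self-optimising** in $\mu$ if $\liminf_m\bar V^{\pi\mu}_{1m}\ge\liminf_m\bar V^{\pi'\mu}_{1m}$ for every policy $\pi'$.

The first notion is that of Hutter [10], and says that the expected regret is sublinear. It implies the second, which like the definition in [11] compares $\pi$ only with fixed policies.

## 4 Analysis of Stationary Landscapes

From here to the end of Section 7 we assume that $G$ has polynomial growth. This section collects the technical tools.

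Choose a torsion free nilpotent subgroup $H$ of finite index in $\ker\chi$. Choose a multiple $p$ of $|\mathcal{S}|!$ such that some word of $p$ moves has product $e$. Then
$$\Lambda:=H\times p\mathbb{Z}$$
has finite index in $\Gamma$. In Sections 4 to 7, lengths and balls refer to a fixed finite symmetric generating set of $H$. This changes lengths by at most a constant factor. Lemma 2.2 therefore remains true on $\Lambda$ after we enlarge $C_0$, and we take $C_0$ to be a multiple of $p$.

Until the last step of the proof of Theorem 7.1, *we take $P$ to be any law that is invariant and ergodic under the shifts in $\Lambda$.* The general case will follow by ergodic decomposition.

Seen from far away, $H$ looks like a Lie group. We need the following form of this fact, which is due to Pansu [15]. For (a)–(c) see also Section 2.1 of [3].

**4.1 Theorem.** *For some integer $d'\ge0$, the ratio $|B(r)|/r^{d'}$ has a finite positive limit. Furthermore there exist*

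- *a simply connected nilpotent Lie group $\hat H$, with a proper left invariant metric $\|\xi^{-1}\xi'\|$ that induces its topology,*
- *a subspace $\mathbb{R}^d$ which generates the Lie algebra of $\hat H$,*
- *a homomorphism $\alpha:H\to\mathbb{R}^d$ whose image spans $\mathbb{R}^d$, and*
- *maps $\psi_m:H\to\hat H$,*

*with the following properties. We write $h_m\rightsquigarrow\xi$ for $\psi_m(h_m)\to\xi$, and allow $m$ to run along a subsequence.*

*(a) Every $\xi\in\hat H$ is such a limit, and every sequence with $|h_m|=O(m)$ has a convergent subsequence.*

*(b) If $h_m\rightsquigarrow\xi$ and $h'_m\rightsquigarrow\xi'$, then $h_mh'_m\rightsquigarrow\xi\xi'$ and $|h_m^{-1}h'_m|/m\to\|\xi^{-1}\xi'\|$.*

*(c) If $n_m/m\to t>0$, then $h^{n_m}\rightsquigarrow\exp(t\alpha(h))$ for each $h\in H$.*

Here $d=0$ only when $H$ is trivial.

Our policies will use two manoeuvres. The first makes the MDP forget its state. A **pause** consists of $p$ moves with product $e$, made while pulling independent uniformly random levers. Under such levers the states form an irreducible Markov chain whose period divides $p$. Let $\mathcal{S}_0$ be the cyclic class of $s_0$. Under every policy the state lies in $\mathcal{S}_0$ at all times divisible by $p$. The transition matrix $T$ of a pause is irreducible and aperiodic on $\mathcal{S}_0$, so
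$$\mathrm{mix}(j):=\max_{s,s'\in\mathcal{S}_0}\ \max_{E\subseteq\mathcal{S}_0}\big|T^j(s,E)-T^j(s',E)\big|\longrightarrow0 .$$

The second manoeuvre takes the agent to a typical site. For an integer $r\ge1$ let $Q_r:=B(r)\times\{0,p,\dots,(r-1)p\}$. Fix representatives of the right cosets of $\Lambda$ in $\Gamma$, including the identity. Each site can then be written as $\gamma=\lambda\bar\gamma$ with $\lambda\in\Lambda$ and $\bar\gamma$ a representative.

In a **jump of radius $r$** from $\gamma$, the agent draws $\sigma$ uniformly from $Q_r$ and walks to $\lambda\cdot(e,C_1r)\cdot\sigma$. By Lemma 2.2 this is possible if $C_1$ is a large enough multiple of $p$, and it takes at most $C_2r$ cycles for a constant $C_2$. For a function $f$ of the landscape, the average over the landing site is
$$J_rf(\omega,\gamma):=\frac1{|Q_r|}\sum_{\sigma\in Q_r}f\big(\omega\,\lambda\,(e,C_1r)\,\sigma\big).$$

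The next lemma says that a jump costing a small fixed fraction of the elapsed time is enough, wherever the landscape has led the agent.

**4.2 Lemma.** *Let $f$ and $f_m$ be bounded measurable functions with $\mathbf{E}|f_m-f|\to0$, and let $r_m/m\to\eta>0$. Then for every constant $C$,*
$$\mathbf{E}\max_\gamma\big|J_{r_m}f_m(\omega,\gamma)-\mathbf{E}f\big|\longrightarrow0,$$
*where the maximum is over all sites that can be reached within $Cm$ cycles.*

**Proof.** All possible landing sites have length and time $O(m)$. By Theorem 4.1 there are at most $C'|Q_{r_m}|$ of them, with $C'$ independent of $m$. Summing over all of them and using invariance gives
$$\mathbf{E}\max_\gamma|J_{r_m}f'(\omega,\gamma)|\le C'\,\mathbf{E}|f'|\tag{1}$$
for every integrable $f'$. We may therefore replace $f_m$ by $f$.

Next let $f'(\omega)=\varphi(\omega\sigma)-\varphi(\omega)$ with $\varphi$ bounded and $\sigma\in\Lambda$. Then
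$$|J_rf'|\le\sup|\varphi|\cdot\frac{|Q_r\sigma\,\triangle\,Q_r|}{|Q_r|},$$
which tends to 0 because $|B(r+1)|/|B(r)|\to1$. A function in $L^2$ that is orthogonal to all such $f'$ is $\Lambda$-invariant, and hence constant. So $f-\mathbf{E}f$ can be approximated in $L^2$ by finite sums of such functions, and (1) controls the error. □

Our last tool brings travellers from different places together while they all drift with a common velocity $u$. What matters is that the corrections do not depend on $u$.

**4.3 Lemma.** *Let $d\ge1$ and $\xi_1,\dots,\xi_n\in\hat H$. There exist $\tau>0$ and, for each $j$, a finite list of pairs $(\tau_{ji},w_{ji})\in(0,\infty)\times\mathbb{R}^d$ with $\sum_i\tau_{ji}=\tau$, such that for every $u\in\mathbb{R}^d$ the ordered product*
$$\xi_j\prod_i\exp\big(\tau_{ji}(u+w_{ji})\big)$$
*is the same for all $j$.*

**Proof.** Let $k$ be the nilpotency class of $\hat H$. Let $F$ be the simply connected Lie group whose Lie algebra is free nilpotent of class $k$ on $X_0,\dots,X_d$. For $w\in\mathbb{R}^d$ write $X(w):=\sum_{l=1}^dw_lX_l$. Let $\Sigma$ be the semigroup generated by the elements $\exp(t(X_0+X(w)))$ with $t>0$.

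A connected Lie group is generated by the one-parameter subgroups of any set that generates its Lie algebra. Hence $\Sigma$ generates $F$ as a group. For the same reason each $\xi_j$ is a product of elements $\exp(w)$ with $w\in\mathbb{R}^d$. Let $\tilde\xi_j\in F$ be the corresponding product of elements $\exp(X(w))$.

We use the semigroup law of Mal'cev and of Neumann and Taylor [12]. Given $\sigma_0,\sigma'_0\in\Sigma$, put $\sigma_{l+1}:=\sigma_l\sigma'_l$ and $\sigma'_{l+1}:=\sigma'_l\sigma_l$. Let $F=F_1\supseteq F_2\supseteq\cdots$ be the lower central series. If $\sigma_l$ and $\sigma_l'$ agree modulo $F_{l+1}$, then they commute modulo $F_{l+2}$. By induction $\sigma_k=\sigma'_k$, and so $\sigma_0\Sigma\cap\sigma'_0\Sigma\ne\emptyset$.

It follows that the relation $\xi\Sigma\cap\xi'\Sigma\neq\emptyset$ on $F$ is transitive. It is symmetric, and it holds between $\xi$ and $\xi\sigma$ for $\sigma\in\Sigma$. It therefore holds for all pairs. If $\zeta$ lies in $\tilde\xi_1\Sigma\cap\dots\cap\tilde\xi_{j-1}\Sigma$, then so does all of $\zeta\Sigma$, which meets $\tilde\xi_j\Sigma$. Hence all the sets $\tilde\xi_j\Sigma$ have a common element, which for each $j$ can be written as
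$$\tilde\xi_j\prod_i\exp\big(\tau_{ji}(X_0+X(w_{ji}))\big).$$
The homomorphism $F\to\mathbb{R}$ that reads off the coefficient of $X_0$ shows that $\sum_i\tau_{ji}$ does not depend on $j$. Now apply the homomorphism $F\to\hat H$ given by $X_0\mapsto u$ and $X(w)\mapsto w$. □

## 5 Policies with a Fixed Destination

In a finite ergodic MDP it is enough to consider stationary policies. We now introduce the class that plays this role in a landscape. Its members may react freely to what they see, but they must finish at a place that was fixed in advance.

**5.1 Definition.** A **bridge** $b$ with duration $t_b\in\{p,2p,\dots\}$ and displacement $g_b\in H$ is a mixture, with rational weights, of deterministic policies for $t_b$ cycles. Each of these may use the initial MDP state and its subsequent perceptions, and its moves must have product $g_b$ whatever these are.

There are countably many bridges. Let $f_b(\omega,s)$ be the expected total reward of $b$ in the landscape $\omega$, when started at $(e,0)$ in state $s$. Put $f_b(\omega):=\min_{s\in\mathcal{S}_0}f_b(\omega,s)$. We define the **rate** and the **velocity** of $b$, and the best rate, by
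$$\rho_b:=\frac{\mathbf{E}f_b(\omega)}{t_b},\qquad u_b:=\frac{\alpha(g_b)}{t_b},\qquad v:=\sup_b\rho_b.$$

Playing $b$ and then $b'$ gives a bridge $bb'$. With $\sigma_b:=(g_b,t_b)$ we have
$$f_{bb'}(\omega)\ge f_b(\omega)+f_{b'}(\omega\sigma_b).$$
As $\sigma_b$ is not random, $t_{bb'}\rho_{bb'}\ge t_b\rho_b+t_{b'}\rho_{b'}$. Hence the closure of
$$\{(u_b,\rho): b\text{ is a bridge and }0\le\rho\le\rho_b\}$$
is compact and convex. Let $U\subseteq\mathbb{R}^d$ be its projection and let $L:U\to[0,1]$ be its upper boundary. Then $L$ is concave and its maximum is $v$. Every generator of $H$ is the displacement of a bridge, so $U$ contains a neighbourhood of 0.

The passage to velocities, and the use below of paths made of a few long powers, follow the treatment of subadditive cocycles by Cantrell and Furman [3].

**5.2 Lemma.** *Fix a bridge $b$ and a constant $C$. Let $r_m/m\to\eta>0$ and $n_m\to\infty$. There are functions $\mathrm{err}_m(\omega)\ge0$ with $\mathbf{E}\,\mathrm{err}_m\to0$ for which the following holds. Suppose that after any history of at most $Cm$ cycles the agent jumps with radius $r_m$ and then plays $b$ a total of $n_m$ times. Given $\omega$ and that history, the expected reward from these plays is at least*
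$$n_mt_b\big(\rho_b-\mathrm{err}_m(\omega)\big).$$

**Proof.** Put $f_m(\omega):=\frac1{n_m}\sum_{i=0}^{n_m-1}f_b(\omega\sigma_b^i)$. If the history ends at $\gamma$, the expected reward is at least $n_mJ_{r_m}f_m(\omega,\gamma)$. By the mean ergodic theorem for the single shift $\sigma_b$, the functions $f_m$ converge in $L^1$ to a bounded function with mean $t_b\rho_b$. Now apply Lemma 4.2. □

The minimum over initial states in the definition of $f_b$ costs little for long bridges.

**5.3 Lemma.** *Let $\ell$ be an affine function with $\ell\ge L$ on $U$. Then, uniformly over bridges as $t_b\to\infty$,*
$$\mathbf{E}f_b(\omega,s_0)\le t_b\,\ell(u_b)+o(t_b).$$

**Proof.** Fix $j$ and define a bridge $b'$ as follows. Pause $j$ times. Continue pausing until the state is $s_0$, but at most $j$ more times. Play $b$, and then pause until $2j$ pauses have been made in all.

For the initial state $s$, let $P_s(n)$ be the probability that $b$ is started after exactly $n$ pauses and in state $s_0$. This does not depend on $\omega$. For every $s\in\mathcal{S}_0$,
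$$f_{b'}(\omega,s)\ge\sum_nP_s(n)f_b\big(\omega\,(e,pn),s_0\big)\ge\sum_nP_{s_0}(n)f_b\big(\omega\,(e,pn),s_0\big)-\mathrm{mix}(j)\,t_b.$$
Take the minimum over $s$ and then the expectation. With $\varepsilon_j:=\mathrm{mix}(j)+1-\sum_nP_{s_0}(n)$ we obtain
$$\mathbf{E}f_b(\omega,s_0)-\varepsilon_jt_b\le t_{b'}\rho_{b'}\le t_{b'}\ell(u_{b'})=t_b\,\ell(u_b)+2pj\,\ell(0).$$
The result follows since $\varepsilon_j\to0$. □

## 6 Convergence of Optimal Expected Average Value

We now show that no policy does better than bridges in the limit. The obvious argument fails. An optimal policy for $m$ cycles may finish anywhere in a region of diameter proportional to $m$, so walking to a fixed destination afterwards wastes a constant fraction of the time.

We spread that walk over a much longer period, of order $Km$, during which the agent keeps earning by playing bridges. Their velocity differs from a reference velocity $u$ by only $O(1/K)$. If $L$ is differentiable at $u$, the loss relative to its tangent plane is $Km\cdot o(1/K)$, which is small compared with $m$.

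Let $\pi_m$ be a deterministic optimal policy for $m$ cycles, followed by a jump of radius 1. It ends at a random site $(g_m,t_m)\in\Lambda$, where $m\le t_m\le m+C_2$ and $|g_m|\le C_3m$ for a constant $C_3$. Put $w_m:=\mathbf{E}\,\alpha(g_m)/m$.

**6.1 Lemma.** *Let $d\ge1$, let $L$ be differentiable at an interior point $u$ of $U$, and let $\ell(w):=L(u)+\theta\cdot(w-u)$ be its tangent there. Then*
$$\bar V^{*\mu}_{1m}\le\ell(w_m)+o(1).$$

**Proof.** By concavity $\ell\ge L$ on $U$. Define a homomorphism $\Phi:\Lambda\to\mathbb{R}$ by $\Phi(g,t):=\theta\cdot\alpha(g)+\ell(0)t$, so that $\Phi(\sigma_b)=t_b\ell(u_b)$.

The *surplus* of a stretch of play from $\lambda\in\Lambda$ to $\lambda'\in\Lambda$ is its reward minus $\Phi(\lambda^{-1}\lambda')$. Surpluses of consecutive stretches add. A stretch of $t$ cycles has surplus at least $-C_4t$, where $C_4$ depends only on $\ell$ and the geometry.

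Fix $\varepsilon>0$. We make four choices, in order, none of which depends on $m$.

Firstly, choose an $\varepsilon/2$-net $\xi_1,\dots,\xi_n$ of the compact ball $\{\|\xi\|\le C_3\}$, and sequences $h_{jm}\rightsquigarrow\xi_j$. For large $m$, every element of $B(C_3m)$ is within $\varepsilon m$ of some $h_{jm}$. Otherwise a convergent subsequence of exceptions would contradict Theorem 4.1(b).

Secondly, take $\tau$, $\tau_{ji}$ and $w_{ji}$ from Lemma 4.3. By differentiability we can choose $K$ so large that all the points $u+w_{ji}/K$ lie in $U$ and
$$(\ell-L)(u+w_{ji}/K)<\frac{\varepsilon}{K\tau}.$$
Applying Lemma 4.3 to the vector $Ku$ shows that
$$\zeta:=\xi_j\prod_i\exp\big(K\tau_{ji}(u+w_{ji}/K)\big)$$
does not depend on $j$. Fix a sequence $h^*_m\rightsquigarrow\zeta$.

Thirdly, by the definition of $L$ we can choose bridges $b_{ji}$ such that
$$0\le\ell(u_{b_{ji}})-\rho_{b_{ji}}<\frac{\varepsilon}{K\tau},\tag{2}$$
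with velocities so close to $u+w_{ji}/K$ that each product $\xi_j\prod_i\exp(K\tau_{ji}u_{b_{ji}})$ is within $\varepsilon$ of $\zeta$.

Fourthly, choose $\eta>0$ so small that these products stay within $2\varepsilon$ of $\zeta$ when arbitrary elements of norm at most $\eta$ are inserted before the exponentials. We also require that $C_2\eta$ times the number of exponentials in each product is at most $\varepsilon$.

Now consider the following policy.

1. Play $\pi_m$.
2. Choose the first $j$ for which $h_{jm}$ is within $\varepsilon m$ of $g_m$. Walk to a site of $\Lambda$ with position $h_{jm}$, taking at most $C_0(\varepsilon m+1)$ cycles.
3. For each $i$ in turn, jump with radius $\lfloor\eta m\rfloor$ and then play $b_{ji}$ a total of $\lfloor K\tau_{ji}m/t_{b_{ji}}\rfloor$ times.
4. Walk to $(h_m^*,t_m^*)$, where $t^*_m$ is the least multiple of $p$ exceeding $\big(1+K\tau+(4C_0+2)\varepsilon\big)m$.

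We check that the last stage is possible for large $m$. After stage 3 the position is within $3\varepsilon m$ of $h^*_m$, for every $j$ and every outcome of the jumps. Otherwise we could pass to a subsequence of exceptions along which $j$ is constant and the displacements of the jumps converge. Theorem 4.1(b) and (c) would then contradict the choice of $\eta$. At least $(3C_0+1)\varepsilon m-O(1)$ cycles remain, so Lemma 2.2 applies.

The whole policy is therefore a bridge. By Lemma 5.3 its expected surplus is at most $o(m)$.

On the other hand, stage 1 has expected surplus at least $m\bar V^{*\mu}_{1m}-m\ell(w_m)-O(1)$. By Lemma 5.2 and (2), the bridges in stage 3 have total expected surplus at least $-\varepsilon m-o(m)$. The dependence of $j$ on $\omega$ does no harm, because that lemma holds conditionally on $\omega$ and the history, and only finitely many bridges are involved. The remaining walks and jumps take at most $(4C_0+2)\varepsilon m+O(1)$ cycles. Adding these contributions gives
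$$\bar V^{*\mu}_{1m}-\ell(w_m)\le\varepsilon+C_4(4C_0+2)\varepsilon+o(1).$$
As $C_0$ and $C_4$ do not depend on $\varepsilon$, the lemma follows. □

**6.2 Theorem.** *If $G$ has polynomial growth and $P$ is invariant and ergodic under $\Lambda$, then $\bar V^{*\mu}_{1m}\to v$.*

**Proof.** Repeating a bridge $b$ from the start earns at least $m\rho_b-t_b$ in expectation over $m$ cycles. Hence $\liminf_m\bar V^{*\mu}_{1m}\ge v$.

If $d=0$ then $G$ is finite, and any policy becomes a bridge after $O(1)$ extra cycles. Lemma 5.3 with $\ell\equiv v$ then gives the upper bound.

Let $d\ge1$. Pass to a subsequence along which $\bar V^{*\mu}_{1m}$ tends to its upper limit and $w_m$ tends to some $w$. Any sequence of moves made by $\pi_m$, replayed blindly, is a bridge. So $\alpha(g_m)/t_m\in U$, and therefore $w\in U$.

Fix $\varepsilon>0$. As $u_0$ ranges over the interior of $U$, the point $u:=(w+\varepsilon u_0)/(1+\varepsilon)$ ranges over a non-empty open subset of $U$. A concave function is differentiable almost everywhere, so we can choose $u_0$ such that Lemma 6.1 applies at $u$. Since $w=u+\varepsilon(u-u_0)$ and $\ell(u_0)\ge L(u_0)\ge0$,
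$$\limsup_m\bar V^{*\mu}_{1m}\le\ell(w)=L(u)+\varepsilon\big(L(u)-\ell(u_0)\big)\le v+\varepsilon.$$
□

## 7 Polynomial Growth Admits Self-Optimising Policies

**7.1 Theorem.** *Let $G$ have polynomial growth, and fix $\mathcal{M},\mathcal{A},\mathcal{S},\mathcal{O}$ and $R$ as in Section 2. There is a randomised policy $\pi$ which is self-optimising in every landscape environment $\mu$ with these data, whether ergodic or not. Moreover $\bar V^{\pi\mu}_{1m}$ and $\bar V^{*\mu}_{1m}$ converge to a common limit.*

We describe the idea before giving the proof. By Theorem 6.2 the agent only has to find good bridges. As in [11], it spends a vanishing share of its expected time on estimation and the rest on using its estimates. The estimate for each fixed bridge eventually becomes reliable. However, the ergodic theorem gives no rate, so the bridge that looks best at a given moment may just be one whose estimate is still wrong.

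We therefore treat each estimate as a promise, and abandon a bridge when its rewards fall too far behind. Bridges early in our list eventually make only modest promises and are passed over. Later ones are allowed so little credit that together they cannot do much harm. Letting hypotheses compete by promises on limited credit is an idea that also appears in [13].

**Proof.** A *candidate* is a bridge $b$ presented as $j\ge1$ pauses followed by another bridge. Put $\Delta_b:=pj/t_b+\mathrm{mix}(j)$. For all $s\in\mathcal{S}_0$,
$$f_b(\omega)\le f_b(\omega,s)\le f_b(\omega)+t_b\Delta_b.\tag{3}$$
Many pauses followed by many more copies of a good bridge give a candidate with small $\Delta_b$ and almost the same rate. Thus, with the supremum taken over candidates,
$$\sup_b\,(\rho_b-\Delta_b)=v.\tag{4}$$
Fix a list $b_1,b_2,\dots$ in which each candidate occurs infinitely often.

*The policy.* Divide time into epochs, the $k^{th}$ having $N:=2^k$ cycles. Anything unfinished at the end of an epoch is cut off. Independently of everything else, epoch $k$ is a *test epoch* with probability $1/k$ and a *working epoch* otherwise. While $N<4C_2$ the agent acts arbitrarily.

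In a test epoch the agent draws an index $i$ with probability $2^{-i}$ and jumps with radius $\lfloor N/(4C_2)\rfloor$. If $t_{b_i}\le N/4$, it plays $b_i$ once and records the reward. It then pauses for the rest of the epoch. The transition frequencies in these final pauses give an estimate of $T$, and hence estimates $\widehat{\mathrm{mix}}(j)$. For a candidate $b$ with $j$ initial pauses, define from the data before epoch $k$
$$\hat\rho_k(b):=\frac{\text{mean recorded reward of }b}{t_b}-\frac{pj}{t_b}-\widehat{\mathrm{mix}}(j).$$
We take this to be 0 while it is undefined.

A working epoch is divided into rounds. A round of *type* $i$ lasts $n_i:=\lfloor N/8^i\rfloor$ cycles. It consists of a jump of radius $\lfloor n_i/(iC_2)\rfloor$, followed by repetitions of $b_i$ until the round ends. The finitely many types for which this radius is positive are available at the start of the epoch.

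Type $i$ makes the *promise*
$$c_i:=\hat\rho_k(b_i)-3/i.$$
Its *debt* is the sum, over its completed rounds in the current epoch, of $c_in_i$ minus the reward in that round. Once its debt exceeds $2^{-i}N$, it is unavailable for the rest of the epoch. The agent always chooses an available type with the largest promise, and acts arbitrarily if there is none. This defines $\pi$ without reference to $P$ or $D$.

*The estimates.* We claim that for each candidate $b$ and each $\varepsilon>0$,
$$\Pr\big(\rho_b-\Delta_b-\varepsilon\le\hat\rho_k(b)\le\rho_b+\varepsilon\big)\longrightarrow1.\tag{5}$$
Condition on which epochs are tests and which indices are drawn in them. This schedule is independent of $\omega$ and of all other randomness. Since $\sum 1/k=\infty$, it almost surely provides infinitely many records of $b$.

By (3) and Lemma 4.2, the mean of a record made in epoch $k$, given $\omega$ and the history before that epoch, lies within $\mathrm{err}_k(\omega)$ of the interval $[t_b\rho_b,\ t_b(\rho_b+\Delta_b)]$. Here $\mathbf{E}\,\mathrm{err}_k\to0$, so the averages of these errors tend to 0 in $L^1$. The differences between the records and their conditional means are bounded martingale differences, so their averages also tend to 0.

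Finally, the runs of pauses have unbounded length. Every state in $\mathcal{S}_0$ is therefore sampled infinitely often, and the estimate of $T$ converges almost surely. This proves (5).

*A working epoch.* Fix a positive integer $I$. By (4) there is an index $i^*>I$ such that $b:=b_{i^*}$ satisfies
$$\rho_b-\Delta_b-4/i^*>v-2/I.$$
For large $k$ this type is available at the start of the epoch. Consider the following two conditions:

(i) $c_i\le v-2/I$ for all $i\le I$, and $v-2/I<c_{i^*}\le\rho_b-2/i^*$.

(ii) Given $\omega$ and any history up to its start, a full round of type $i^*$ in epoch $k$ has expected reward at least $(\rho_b-2/i^*)n_{i^*}$.

The probability of (i) tends to 1 by (5). So does that of (ii), by Lemma 5.2, since the jump takes at most $n_{i^*}/i^*$ cycles. Both conditions are determined by $\omega$ and the history before the epoch. We condition on these and suppose that (i) and (ii) hold.

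The debt of type $i^*$ is then a supermartingale over its completed rounds. There are at most $N/n_{i^*}$ such rounds, each with conditional variance at most $n_{i^*}^2$. By Doob's maximal inequality applied to the martingale part, the probability that this type becomes unavailable is at most
$$\frac{Nn_{i^*}}{(2^{-i^*}N)^2}\le2^{-i^*}\le2^{-I}.$$

Suppose that it stays available. Then every round played has promise greater than $v-2/I$, and so has type greater than $I$ by (i). At any moment the total debt is at most
$$\sum_{i>I}(2^{-i}N+n_i)\le2\cdot2^{-I}N,$$
and an unfinished round accounts for at most $2^{-I}N$ cycles. Hence the shortfall
$$Z_k:=\max_{0\le n\le N}\big(vn-\text{reward in the first $n$ cycles of epoch }k\big)$$
is at most $(2/I+3\cdot2^{-I})N$.

*Conclusion.* We always have $0\le Z_k\le 2^k$, and the probability of a test tends to 0. Therefore
$$\limsup_k2^{-k}\,\mathbf{E}Z_k\le2/I+4\cdot2^{-I}$$
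for every $I$, that is, $\mathbf{E}Z_k=o(2^k)$. If cycle $m$ lies in epoch $k$, then
$$m\big(v-\bar V^{\pi\mu}_{1m}\big)\le\sum_{l\le k}\mathbf{E}Z_l=o(m).$$
Together with Theorem 6.2, this shows that $\bar V^{\pi\mu}_{1m}$ and $\bar V^{*\mu}_{1m}$ both tend to $v$.

Now let $\mu$ be any landscape environment. Its law $P$ is a mixture of laws that are invariant and ergodic under $\Lambda$. The value of $\pi$ is the average of its values in these components, and the optimal value is at most the average of their optimal values. The theorem follows by bounded convergence. □

The theorem allows a single lever, which gives a statement with no geometry in it.

**7.2 Corollary.** *Fix $n\ge2$ and a finite perception space with a reward function into $[0,1]$. One policy is self-optimising in all environments of the following kind. A hidden point is drawn from a probability space. Action $i\in\{1,\dots,n\}$ applies a map $T_i$ to it, and the agent perceives a measurable function of the new point. The maps $T_i$ are invertible, preserve the measure, and commute.*

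**Proof.** Take $G=\mathbb{Z}^n/\mathbb{Z}(1,\dots,1)$, with the unit vectors as moves. The map sending a vector to its class and its coordinate sum identifies $\mathbb{Z}^n$ with $\Gamma$. The perceptions along the orbit of the hidden point then form a shift invariant landscape. □

## 8 Faster Growth Does Not

In this section lengths and balls again refer to $G$, with generators $\mathcal{M}\cup\mathcal{M}^{-1}$. Recall that $G$ has *exponential growth* if $\lim_r\frac1r\log|B(r)|>0$.

**8.1 Theorem.** *Suppose that $G$ does not have polynomial growth and that $|\mathcal{A}|\ge2$. There are $\delta>0$ and a family of ergodic landscape environments, with a single MDP state and common $\mathcal{O}$ and $R$, such that for every sequence of policies $\pi_m$ some member $\mu$ satisfies*
$$\limsup_m\big(\bar V^{*\mu}_{1m}-\bar V^{\pi_m\mu}_{1m}\big)\ge\delta.$$
*If $G$ has exponential growth, the family can be chosen so that, in addition, no policy is weakly self-optimising in all its members.*

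We use the following strengthening of Gromov's theorem, found in [9, Theorem 7.1] and [2, Corollary 11.2]. If $|B(2r)|/|B(r)|$ is bounded along some sequence $r\to\infty$, then $G$ has a nilpotent subgroup of finite index. In our case, therefore,
$$|B(r)|/|B(2r)|\longrightarrow0.\tag{6}$$

This makes room for roads that can be joined from anywhere and yet run through wide deserts, while the deserts cover almost none of the space. An agent that keeps changing roads loses time crossing the deserts. An agent that stays on one road has to know a long secret key. We begin by building the roads.

Let $G_t:=\{g:(g,t)\in\Gamma\}$. The subgroup $G_0$ acts freely and transitively on each $G_t$ by left multiplication, and every point of $G$ is within distance $q$ of each $G_t$. Put
$$r_k:=\max\{0,\ 2^{k-1}/C_0-q-1\},\qquad\varepsilon:=\frac1{20C_0}.$$

For each $\beta\in\mathbb{Z}$ and $k\ge0$, give the points of $G_{\beta+2^k}$ fresh independent uniform labels in $[0,1]$. Put a point in the *net* $\mathcal{N}_{\beta k}$ if no net point with a smaller label lies within distance $r_k$ of it. This recursion is almost surely well founded, since a graph of bounded degree almost surely has no infinite path of decreasing labels. Distinct net points are more than $r_k$ apart, and every point of $G_{\beta+2^k}$ is within $r_k$ of one. If $r_k=0$ the net is all of $G_{\beta+2^k}$.

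By Lemma 2.2, each point of $\mathcal{N}_{\beta k}$ is joined to $\mathcal{N}_{\beta,k+1}$ by a word of $2^k$ moves. Follow the lexicographically first such word. The sites visited at times $\beta+2^k\le t<\beta+2^{k+1}$ form a *leg* of level $k$ belonging to $\beta$.

If $(g,t)$ lies on a leg belonging to $\beta$, we call $(g,t,\beta)$ a *road point* of *age* $t-\beta$. Its *arrow* is the first move $z$ for which $(gz,t+1,\beta)$ is also a road point. Such a move always exists. Since $r_0=0$, every site at time $\beta+1$ is a road point belonging to $\beta$.

**8.2 Lemma.** *There are numbers $\varphi_k\to0$ such that, for all $g$ and $\beta$, the probability that a leg of level $k$ belonging to $\beta$ has a position within $\varepsilon2^k$ of $g$ is at most $\varphi_k$. If $G$ has exponential growth then $\sum_k2^k\varphi_k<\infty$.*

**Proof.** For $h\in\mathcal{N}_{\beta k}$ let $W_h$ be the set of points within $\varepsilon2^k$ of the leg from $h$. It is covered by at most $1/\varepsilon+1$ balls of radius $2\varepsilon2^k$. Fix $h_0\in G_{\beta+2^k}$. Invariance under $G_0$ gives the mass transport bound
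$$\begin{aligned}\sum_h\Pr(h\in\mathcal{N}_{\beta k},\ g\in W_h)&=\sum_{g'\in G_0}\Pr\big(h_0\in\mathcal{N}_{\beta k},\ g'g\in W_{h_0}\big)\\&\le\Pr(h_0\in\mathcal{N}_{\beta k})\,(1/\varepsilon+1)\,|B(2\varepsilon2^k)|.\end{aligned}$$
The set $h_0\cdot(G_0\cap B(r_k/2))$ contains at most one net point, and all its elements are equally likely to be in the net. For large $k$ it has at least $|B(r_k/2-q)|/q\ge|B(4\varepsilon2^k)|/q$ elements. For these $k$ we may therefore take
$$\varphi_k:=q\,(1/\varepsilon+1)\,\frac{|B(2\varepsilon2^k)|}{|B(4\varepsilon2^k)|},$$
and for the others $\varphi_k:=1$. Then $\varphi_k\to0$ by (6). Under exponential growth $|B(r)|/|B(2r)|$ decays exponentially in $r$, which gives the second claim. □

**Proof of Theorem 8.1.** Put $c:=\varepsilon/4$ and define $\delta$ by $1-4\delta=1/(1+c/2)$.

*The environments.* Toss an independent fair coin for every time $t\in\mathbb{Z}$. Let $1\le l_1<l_2<\cdots$ be integers to be chosen shortly. Call $\beta$ a *birth of type $j$* if the coins up to time $\beta$ end with the pattern $0\,1^{l_j}\,0$. This has probability $\nu_j:=2^{-l_j-2}$. Define a waiting time and a lifetime by
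$$w_j:=\lceil2/(\delta\nu_j)\rceil,\qquad n_j:=\lceil w_j/\delta\rceil.$$
The products $\nu_jn_j$ are bounded and $\varphi_k\to0$. We can therefore let $l_1$ be so large, and the $l_j$ grow so fast, that
$$\sum_j\nu_j\sum_{k:\,2^k\le n_j}2^k\varphi_k\le\frac{\delta^2}{24(8/\varepsilon+1)}.\tag{7}$$
If $G$ has exponential growth, we instead use only type 1 and set $n_1:=\infty$. By Lemma 8.2, (7) again holds for large $l_1$.

A road point $(g,t,\beta)$ is *live* if $\beta$ is a birth of some type $j$ and $t-\beta\le n_j$. It is *blocked* if there is a live road point $(g',t',\beta')$ with
$$\beta'<\beta\qquad\text{and}\qquad\max\{|g^{-1}g'|,\,|t-t'|\}\le c\,(t'-\beta').$$
It is *open* if it is live and not blocked. Each site carries at most one open point. A site is *paying* if it carries an open point of age at least $2/c$.

For each *key* $\kappa:\mathbb{N}\to\mathcal{A}$ we define an environment $\mu_\kappa$ with $\mathcal{O}=\{0,1\}\times\mathcal{M}\times\{0,1\}$. At a site, the agent sees the current coin, the arrow of the open point (a fixed move if there is none), and its reward. The reward is 1 if the site is paying and the lever pulled equals $\kappa(\text{age})$. Otherwise it is 0.

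The landscape is a function of the labels and coins that commutes with the shifts. The shift by $(e,q)$ acts on the labels and coins as a Bernoulli shift. Hence each $\mu_\kappa$ is an ergodic landscape environment.

*An agent that knows the key does well.* Fix a type $j$. The agent repeats a fixed move until it has seen the pattern of type $j$, say at time $\beta$, and makes that move once more. From then on it follows the arrows, pulling lever $\kappa(t-\beta)$ in cycle $t$. The mean waiting time for this pattern is $2^{l_j+2}+2\le2/\nu_j$, so $\Pr(\beta>w_j)\le\delta$.

For each fixed $\beta\in\{1,\dots,w_j\}$, consider the path of road points obtained by making the fixed move $\beta+1$ times and then following the arrows belonging to $\beta$. It depends only on the nets belonging to $\beta$.

Suppose that its point at time $t$ is blocked by a point on a leg of level $k$ belonging to $\beta'<\beta$. Then $t-\beta'\le(1+c)2^{k+1}<2^{k+2}$, so both $\beta-\beta'$ and $t-\beta$ are less than $2^{k+2}$. The leg thus comes within $c2^{k+1}=\varepsilon2^{k-1}$ of one of the first $2^{k+2}$ positions of the path. It therefore comes within $\varepsilon2^k$ of one of at most $8/\varepsilon+1$ evenly spaced positions among these. By Lemma 8.2 and the independence of the nets, this has probability at most $(8/\varepsilon+1)\varphi_k$.

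Two occurrences of our patterns can share at most one coin. So the probability that $\beta'$ has type $i$ and $\beta$ has type $j$ is at most $2\nu_i\nu_j$, and this event is independent of the nets. We sum over $\beta,i,k$ and $\beta'$, using (7) and $w_j\nu_j\le3/\delta$. The probability that some birth of type $j$ in $\{1,\dots,w_j\}$ has a blocked point on its path is at most
$$w_j\sum_i\ \sum_{k:\,2^k\le n_i}2^{k+2}\cdot2\nu_i\nu_j\,(8/\varepsilon+1)\,\varphi_k\le\delta.$$

Thus, with probability at least $1-2\delta$, the agent is rewarded in every cycle $t$ with $w_j+2/c\le t\le n_j$. For every $\kappa$ we obtain, when the lifetimes are finite,
$$\liminf_j\bar V^{*\mu_\kappa}_{1n_j}\ge(1-2\delta)(1-\delta)\ge1-3\delta.\tag{8}$$
In the exponential case we obtain a single policy $\pi^\kappa$ with
$$\liminf_m\bar V^{\pi^\kappa\mu_\kappa}_{1m}\ge1-2\delta.\tag{9}$$

*An agent that does not know the key does badly.* Consider any path of $m$ cycles, and suppose that it visits $n$ paying sites. List these visits in order, and split the list into maximal runs with the same birth.

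Let one run end at time $t$ with birth $\beta$, and let the next begin at time $t'$ with birth $\beta'$. The two positions are at distance at most $t'-t$, and both road points are open. If $\beta<\beta'$ this forces $t'-t>c(t-\beta)$. If $\beta'<\beta$ it forces $t'-t>c(t'-\beta')>c(t-\beta)$.

Since $t-\beta\ge2/c$, at least $\frac c2(t-\beta)$ cycles at non-paying sites separate the two runs. The first run contains at most $t-\beta$ visits. If the last run on the path contains $n'$ visits, it follows that
$$m\ge(1+c/2)(n-n')+n'.$$
Hence
$$n-\frac{n'}2\le\frac{m-n'}{1+c/2}+\frac{n'}2\le(1-4\delta)m.$$

Now draw the entries of $\kappa$ independently and uniformly from $\mathcal{A}$. Before the first visit to a paying site of a given age, nothing the agent perceives depends on the entry of $\kappa$ for that age. Such a visit is therefore rewarded with conditional probability at most $1/2$. There are at least $n'$ such visits, because the ages within a run are distinct. So for every policy the expected total reward is at most $\mathbf{E}(n-n'/2)$, and thus for every $m$,
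$$\mathbf{E}_\kappa\bar V^{\pi_m\mu_\kappa}_{1m}\le1-4\delta.$$

By Fatou's lemma, along any given sequence of horizons there is a key $\kappa$ with $\liminf\bar V^{\pi_m\mu_\kappa}_{1m}\le1-4\delta$. Comparing with (8) along the horizons $n_j$, or with (9) along all horizons, proves the theorem. □

Combining Theorems 7.1 and 8.1 gives the result in the title.

**8.3 Corollary.** *Let $\mathcal{M}$ be a finite set that generates the group $G$ as a semigroup, and let $2\le|\mathcal{A}|<\infty$. The following are equivalent.*

*(a) For all finite $\mathcal{S}$ and $\mathcal{O}$ and every reward function $R$, some policy is self-optimising in all ergodic landscape environments with these data.*

*(b) $G$ has polynomial growth.*

For weak self-optimisation we have settled the groups of polynomial and of exponential growth, while the groups of intermediate growth remain open. Theorem 7.1 concerns expected values. It asserts neither almost sure convergence nor a rate.
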